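# THE UNIVERSAL RATE OF GAUSSIAN APPROXIMATION FOR STUDENTIZED PROCESSES UNDER RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

For continuous lifetime distributions and arbitrary independent censoring, the Nelson–Aalen and Kaplan–Meier processes with the estimated Hall–Wellner normalization are approximated by Brownian bridges up to the $(n-k)$th order statistic. The rate in probability is $(\sqrt n/k)\log(e+k/\sqrt n)$, uniformly in the model. This removes the term $n/k^{3/2}$ from the bounds of Csörgő (1996), and no better universal rate exists for $k\le n/4$. For $k\ge\sqrt n$ a Kiefer sheet gives an almost sure approximation with the logarithm raised to the power $3/2$. The Hall–Wellner band is asymptotically valid in every such model if and only if $\liminf k_n/\sqrt n>0$. For the law of the iterated logarithm the threshold is $\sqrt{n/\log\log n}$.

## 1. Main results

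Lifetimes $X_1,X_2,\dots$ with a continuous distribution function $F$ are censored by $Y_1,Y_2,\dots$ with an arbitrary distribution function $G$, possibly with mass at $+\infty$. All these variables are independent, and we call $(F,G)$ a *model*. The data are $Z_j=X_j\wedge Y_j$ and $\delta_j=I\{X_j\le Y_j\}$. An observation with $\delta_j=1$ is a *failure*. Put $\pi(x)=P\{Z_1\ge x\}$, $\tilde H(x)=P\{Z_1\le x,\delta_1=1\}$, $\tau_H=\sup\{x:\pi(x)>0\}$ and

$$
\Lambda(x)=\int_{-\infty}^x\frac{\mathrm d\tilde H}{\pi},\qquad d(x)=\int_{-\infty}^x\frac{\mathrm d\tilde H}{\pi^2},\qquad D=\frac d{1+d}.
$$

Among the first $n$ observations, let $R_n(x)$ count those with $Z_j\ge x$, and let $N_n(x)$ count the failures up to $x$. The estimators are

$$
\Lambda_n(x)=\int_{-\infty}^x\frac{\mathrm dN_n}{R_n},\qquad 1-\hat F_n(x)=\prod_{t\le x}\Big(1-\frac{\Delta N_n(t)}{R_n(t)}\Big),
$$

$$
d_n(x)=n\int_{-\infty}^x\frac{\mathrm dN_n}{R_n^2},\qquad \hat d_n(x)=n\int_{-\infty}^x\frac{\mathrm dN_n}{R_n(R_n-\Delta N_n)}.
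$$

Throughout, $\eta_n$ is any one of six processes: the three processes

$$
\frac{\sqrt n(\Lambda_n-\Lambda)}{1+d_n},\qquad \frac{\sqrt n(\hat F_n-F)}{(1-F)(1+d_n)},\qquad \frac{\sqrt n(\hat F_n-F)}{(1-\hat F_n)(1+d_n)},
$$

and the same three with $\hat d_n$ in place of $d_n$. With order statistics $Z_{1,n}\le\dots\le Z_{n,n}$ and $1\le k<n$, write

$$
\|f\|_{n,k}=\sup_{x\le Z_{n-k,n}}|f(x)|=\sup_{x:\,R_n(x)>k}|f(x)|.
$$

A Kiefer sheet $K$ is a centered continuous Gaussian process with $EK(s,u)K(t,v)=(s\wedge t-st)(u\wedge v)$. We put $K_n=K(\cdot,n)/\sqrt n$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

Breslow and Crowley (1974) proved weak convergence on fixed half-lines, and the band of Hall and Wellner (1980) rests on this. Gill (1983) extended the band to the whole range of the data under light censoring. Chen and Ying (1996) showed that the extension fails in general. Following Stute (1994), Csörgő (1996) asked how many top observations must be discarded if nothing is assumed about $G$. For the processes with $d_n$, his Theorems 1 and 2 provide Brownian bridges $B_n$ with

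$$
\|\eta_n-B_n(D)\|_{n,k_n}=\mathcal O_P\Big(\frac n{k_n^{3/2}}+\frac{\sqrt n\log n}{k_n}\Big).\tag{1.1}
$$

For regular sequences $k_n\ge\log n$, they also provide a Kiefer sheet with almost sure rate

$$
\frac{n\sqrt{\log n\log\log n}}{k_{2n}^{3/2}}+\frac{\sqrt n\log^2n}{k_{2n}}.\tag{1.2}
$$

These are his statements (1.5), (1.6) and (1.12)–(1.15). They justify the band when $k_n/n^{2/3}\to\infty$, while his counterexample has $k_n$ of order $\log n/\log\log\log n$.

Giné and Guillou (1999) later sharpened the consistency and linearization bounds. Castelle (2009) reduced the exponent in the Kiefer approximation of Komlós, Major and Tusnády (1975) from $2$ to $3/2$. These advances affect logarithmic factors. We know of no earlier improvement of the term $n/k_n^{3/2}$, which comes from estimating $d$. Our rates are expressed through

$$
\rho_\kappa(g)=g^{-1}\log^\kappa(e+g),\qquad g>0,\quad\kappa\in\{1,3/2\}.
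$$

**THEOREM 1.** *For every model there are, on suitable probability spaces, Brownian bridges $B_n$ and a Kiefer sheet $K$ such that*

$$
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{F,G}\ \max_{1\le k<n}P\big\{\|\eta_n-B_n(D)\|_{n,k}>t\rho_1(k/\sqrt n)\big\}=0\tag{1.3}
$$

*and*

$$
\limsup_{n\to\infty}\ \max_{\sqrt n\le k<n}\frac{\|\eta_n-K_n(D)\|_{n,k}}{\rho_{3/2}(k/\sqrt n)}\le C\quad\text{almost surely}.\tag{1.4}
$$

At $k=\lfloor n^{2/3}\rfloor$, for example, (1.1) gives $\mathcal O_P(1)$ and (1.3) gives $\mathcal O_P(n^{-1/6}\log n)$. Both new rates tend to zero whenever $k/\sqrt n\to\infty$, however slowly. The rate in (1.3), including its logarithm, is best possible in the following sense.

**THEOREM 2.** *Let $F$ be the standard exponential distribution function.*

(a) *For all large $n$ and each $1\le k\le n/4$ there is a $G$ such that every Brownian bridge $B$, however coupled with the data, satisfies*

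$$
P\{\|\eta_n-B(D)\|_{n,k}\ge c\rho_1(k/\sqrt n)\}\ge1/10.
$$

(b) *If $1\le k_n\le n/4$ and $0<\epsilon_n\to0$, there is a fixed $G$ for which no Brownian bridges satisfy $\|\eta_n-B_n(D)\|_{n,k_n}=\mathcal O_P(\epsilon_n\rho_1(k_n/\sqrt n))$.*

**THEOREM 3.** *Let $1\le k_n<n$ be arbitrary, and use the constructions of Theorem 1.*

(a) *We have $\|\eta_n-B_n(D)\|_{n,k_n}\to0$ in probability in every model if and only if $\liminf k_n/\sqrt n>0$.*

(b) *We have $\|\eta_n-K_n(D)\|_{n,k_n}=o(\sqrt{\log\log n})$ almost surely in every model if and only if $\liminf k_n\sqrt{(\log\log n)/n}>0$.*

(c) *Let $b_n\equiv1$ or $b_n\equiv\sqrt{\log\log n}$, and suppose $\liminf k_nb_n/\sqrt n=0$. Then there is a model in which $\|\eta_n\|_{n,k_n}/b_n\to\infty$ in probability along a subsequence, although*

$$
\int_{-\infty}^{\tau_H}[1-G(x-)]^{-\alpha}\,\mathrm dF(x)<\infty\tag{1.5}
$$

*for every $\alpha<1$.*

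Two ideas underlie Theorem 1. First, before coupling, we arrange the failures on the unit interval by the size of $\pi(1+d)$ rather than by time. The influential ones then lie near $0$, where local couplings are most accurate. Second, we bound exceptional probabilities by increments of $d$, and these are summable against decreasing weights in $d$. This is why no $\log\log n$ appears in (1.4).

## 2. Some applications

**2.1. Weak convergence and confidence bands.** Suppose $k_n/n\to0$. Then $D(Z_{n-k_n,n})\to D(\tau_H-)$ almost surely. By Theorem 3, the process $\eta_n$ stopped at $Z_{n-k_n,n}$ converges weakly to $B(D)$ in every model exactly when $\liminf k_n/\sqrt n>0$.

Let $P\{\sup|B|\le y\}=p\in(0,1)$, and consider the Hall–Wellner band

$$
\hat F_n(x)\pm yn^{-1/2}[1-\hat F_n(x)][1+\hat d_n(x)],\qquad x\le Z_{n-k_n,n}.
$$

If $\liminf k_n/\sqrt n>0$, its coverage has lower limit at least $p$ in every model. If $k_n/\sqrt n\to\infty$, this holds uniformly over models, by (1.3). If $\liminf k_n/\sqrt n=0$, the lower limit is zero in some model. This closes the gap in Remark 2 of Csörgő (1996).

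**2.2. Laws of the iterated logarithm.** Again suppose $k_n/n\to0$. Combine Theorem 3 with the functional law for the Kiefer sheet [Csörgő and Révész (1981)]. It follows that

$$
\limsup_{n\to\infty}\frac{\|\eta_n\|_{n,k_n}}{\sqrt{2\log\log n}}=\sup_{x<\tau_H}\sqrt{D(x)[1-D(x)]}\quad\text{almost surely}
$$

in every model exactly when $\liminf k_n\sqrt{(\log\log n)/n}>0$. Thus this law reaches farther into the tail than weak convergence does.

**2.3. Intermediate censoring conditions.** For $\alpha=1$, (1.5) is Gill's condition, under which the band needs no trimming. At the end of his Section 2, Csörgő asked how the necessary trimming decreases as $\alpha$ goes from $0$ to $1$. By Theorem 3(c), it stays of order $\sqrt n$ for every $\alpha<1$.

## 3. Basic propositions

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put $V_n(s)=\sum_{j\le n}(I\{U_j\le s\}-s)$.

**PROPOSITION 1.** *On suitable spaces there are Brownian bridges $B_n^\circ$ and a Kiefer sheet $K^\circ$ such that, for all $n$, $0<a\le1$ and $y\ge\log(e+na)$,*

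$$
P\Big\{\sup_{s\le a}|V_n(s)-\sqrt nB_n^\circ(s)|>Cy\Big\}\le Ce^{-y},\tag{3.1}
$$

$$
P\Big\{\max_{m\le n}\sup_{s\le a}|V_m(s)-K^\circ(s,m)|>Cy^{3/2}\Big\}\le Ce^{-y}.\tag{3.2}
$$

Inequality (3.1) is due to Mason and van Zwet (1987). The rate in (3.2) is due to Castelle (2009), improving Castelle and Laurent-Bonvalot (1998). We include a proof of (3.2) because we need one sheet for all $n$ and $a$.

Write

$$
\lambda_n=\sqrt n(\Lambda_n-\Lambda),\quad \eta_n^0=\frac{\lambda_n}{1+d_n},\quad g_n(x)=\sqrt n\,\pi(x),\quad T_n=\{x:g_n(x)\ge1/2\}.
$$

In the next two propositions, $\mathcal O_P(1)$ is uniform over models, and $\mathcal O(1)$ means that the upper limit is almost surely at most $C$.

**PROPOSITION 2.** *There are Brownian bridges $B_n$ and a Kiefer sheet $K$ with*

$$
\sup_{T_n}\frac{|\lambda_n/(1+d)-B_n(D)|}{\rho_1(g_n)}=\mathcal O_P(1),\qquad \sup_{T_n}\frac{|\lambda_n/(1+d)-K_n(D)|}{\rho_{3/2}(g_n)}=\mathcal O(1).
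$$

**PROPOSITION 3.** *The quantity $\sup_{T_n}|\eta_n^0-\lambda_n/(1+d)|/\rho_1(g_n)$ is both $\mathcal O_P(1)$ and $\mathcal O(1)$.*

The next bound is an instance of a familiar self-normalization device; see Barlow, Jacka and Yor (1986) and Fan, Grama and Liu (2015).

**PROPOSITION 4.** *If $0<\theta\le k/(2\sqrt n)$ and $t>0$, then*

$$
P\{|\lambda_n(x)|\ge t/\theta+\theta d_n(x)\text{ for some }x\le Z_{n-k,n}\}\le2e^{-t}.
$$

**PROPOSITION 5.** *Let $x_n=Z_{n-\lceil\sqrt n\rceil,n}$ and $b_n=A\sqrt{\log\log n}$, where $A>0$. If $d(\tau_H)=\infty$, then almost surely*

$$
\sup\Big\{\frac{|\lambda_n(x)-\lambda_n(x_n)|}{1+d_n(x)}:\ x\ge x_n,\ R_n(x)\ge\frac{\sqrt n}{b_n}\Big\}=o(b_n).
$$

## 4. Proofs

The functions $\rho_\kappa$ decrease, and $\rho_\kappa(g/2)\le2\rho_\kappa(g)$. Moreover,

$$
\sum_{j\ge0}\rho_\kappa(2^jg)\le C\rho_\kappa(g),\qquad \frac{\log^\kappa n}{\sqrt{np}}\le C\rho_\kappa(p\sqrt n)\quad(0<p\le1).\tag{4.1}
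$$

The last bound follows from $\log n\le2\log(e+p\sqrt n)+2\log(1/p)$.

Failures are almost surely untied, and $M_n=N_n-\int R_n\,\mathrm d\Lambda$ is a martingale with predictable variation $\int R_n\,\mathrm d\Lambda$ [Gill (1980)]. Where $R_n>0$ we have $\lambda_n=\sqrt n\int R_n^{-1}\,\mathrm dM_n$. Its linear part is

$$
\lambda_n^*(x)=\int_{-\infty}^x\frac{\mathrm dM_n}{\sqrt n\,\pi}=\frac1{\sqrt n}\sum_{j\le n}l_j(x),\qquad l_j(x)=\frac{\delta_jI\{Z_j\le x\}}{\pi(Z_j)}-d(x\wedge Z_j).
$$

The $l_j$ are independent martingales with covariance $d(x\wedge x')$. Since $\tilde H$ is continuous and $\mathrm d\tilde H\le-\mathrm d\pi$, we have $1+d\le1/\pi$. Hence $|l_j|\le1/\pi$.

**LEMMA 1.** *For an interval $I\subset[0,1]$, let $\mu=n|I|$ and $\omega=\max_{m\le n}\operatorname{osc}_IV_m$. Then $Ee^{\theta\omega}\le Ce^{C\theta^2\mu}$ for $0\le\theta\le1$. If $\mu\le1\le y$, then $P\{\omega>Cy\}\le C\mu e^{-y}$. Both statements also hold with $K^\circ(\cdot,m)$ in place of $V_m$.*

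PROOF. By splitting $I$ and using stationarity of increments, take $I=[0,p]$ with $p\le1/2$. The sequence $\sup_I|V_m|$ is a submartingale, and $V_n(s)/(1-s)$ is a martingale in $s$. Two applications of Doob's $L^2$ inequality give $Ee^{\theta\omega}\le16Ee^{4\theta|V_n(p)|}$, which proves the first bound.

In the Gaussian case this bound holds for all $\theta\ge0$. Thus $P\{\omega>z\}\le Ce^{-cz^2/\mu}$, which implies the second bound. In the empirical case $\omega\le\nu+\mu$, where $\nu$ is the number of sample points in $I$. For $\mu\le1$ we have $E(e^\nu-1)\le C\mu$, and Markov's inequality applies. □

The process $R_n-n\pi$ has the law of $V_n(\pi)$. Apply Lemma 1 to the intervals $[0,2^{-h}]$ with $\mu\ge\log n$, taking $\theta=\sqrt{(\log n)/\mu}$. With probability at least $1-Cn^{-2}$,

$$
|R_n-n\pi|\le C\sqrt{(n\pi\vee\log n)\log n}\quad\text{on }\mathbb R.\tag{4.2}
$$

On $T_n$ this reads $|R_n/(n\pi)-1|\le\varepsilon_n:=C\sqrt{(\log n)/(n\pi)}$, and $\sup_{T_n}\varepsilon_n\log n\to0$.

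**LEMMA 2.** *Wherever $R_n\ge2$, with $z=|\Lambda_n-\Lambda|$,*

$$
|\eta_n-\eta_n^0|\le Ce^z\big[n^{-1/2}+(z+R_n^{-1})|\eta_n^0|\big].
$$

PROOF. Put $u=-\log(1-\hat F_n)-\Lambda$. Distinct failures have distinct values of $R_n$, so

$$
0\le u-(\Lambda_n-\Lambda)\le d_n/n\le1.
$$

The two relative errors of $\hat F_n$ are $1-e^{-u}$ and $e^u-1$. Each therefore differs from $\Lambda_n-\Lambda$ by at most $Ce^z(d_n/n+z^2)$. Finally, $d_n\le\hat d_n\le d_nR_n/(R_n-1)$. □

PROOF OF PROPOSITION 1. We follow the dyadic scheme of Komlós, Major and Tusnády (1975), using Theorems 3.1 and 3.2 of Chatterjee (2012). These give the following couplings for a sum $\Sigma$ of $b\ge1$ independent fair signs.

(i) $\Sigma=\sqrt b\,\zeta+\xi$, with $\zeta$ standard normal and $Ee^{c|\xi|}\le C$.

(ii) If $b\ge3$ and $b/3\le b'\le2b/3$, the sum of the first $b'$ signs is

$$
(b'/b)\Sigma+\sqrt{b'(b-b')/b}\,\zeta+\xi.
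$$

Here $\zeta$ is standard normal given $\Sigma$, and $E(e^{\theta|\xi|}\mid\Sigma)\le\exp(1+C\theta^2\Sigma^2/b)$ for $0\le\theta\le c$.

In (ii), $\xi$ is conditionally centered. With $v=1+\Sigma^2/b$, it follows that

$$
E(e^{\theta\xi}\mid\Sigma)\le e^{C\theta^2v},\qquad|\theta|\le c.\tag{4.3}
$$

Indeed, expand the exponential for $|\theta|\le c/\sqrt v$, and use (ii) directly otherwise. In (i) the unconditional analogue holds with $v=1$.

*Step 1: one dyadic interval.* Fix $p\in(0,1]$ and $A\subset\mathbb N$. Call $(0,1],(1,2],(2,4],\dots$ *roots*. The roots and their successive halves, down to length one, are *blocks*. For a block $J$ with left and right halves $J',J''$, put $a_J=\#(A\cap J)$ and $m_J=p|J|$.

Attach fair signs to $A$ by generating their sums $\Sigma_J$, first on roots by (i), then on left halves by (ii). Use fresh randomness each time, and an independent $\zeta$ whenever the hypotheses fail. The normal variables are independent. They define a standard Gaussian random walk $\Gamma$ through $\Gamma(J)=|J|^{1/2}\zeta$ on roots and $\Gamma(J')=\frac12\Gamma(J)+\frac12|J|^{1/2}\zeta$ at splits. For any interval $J$ with integer endpoints, put $q(J)=\Sigma_J-\sqrt p\,\Gamma(J)$.

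Now let $A$ contain each integer independently with probability $p$, and let $y\ge\log(e+np)$. We claim that, outside an event determined by $A$ and of probability at most $Ce^{-y}$,

$$
E\big(e^{\theta q((0,n])}\mid A\big)\le e^{C\theta^2y},\qquad|\theta|\le c.\tag{4.4}
$$

Let $\tau$ be the least power of two with $p\tau\ge C_1y$, where $C_1\ge4$ is chosen below. A given interval of length at most $\tau$ contains at most $Cy$ points of $A$, except with probability $e^{-y}$. Its $q$-value then obeys the bound in (4.4), by the Cauchy–Schwarz inequality. By Hölder's inequality it remains to treat $q((\tau,n_0])$, where $n\ge\tau$ and $n_0=\tau\lfloor n/\tau\rfloor$.

The Haar expansion writes this as a combination, with coefficients in $[0,1]$, of two kinds of terms. For roots with $\tau\le|J|\le n$ they are

$$
q(J)=(\sqrt{a_J}-\sqrt{m_J})\zeta+\xi.
$$

For blocks with $n_0$ in their interior they are

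$$
q(J')-\tfrac12q(J)=\Big(\frac{a_{J'}}{a_J}-\frac12\Big)\Sigma_J+\Big(\sqrt{\frac{a_{J'}a_{J''}}{a_J}}-\frac{\sqrt{m_J}}2\Big)\zeta+\xi.
$$

Let $\mathcal J$ consist of these blocks and the halves of those of the second kind. Its members are nested or disjoint, with lengths in $[\tau,n]$, and there are at most three of each length. Thus $\#\mathcal J\le Cy$, and for any vector $(u_J)$ geometric summation gives

$$
\sum_{J,L\in\mathcal J}|u_Ju_L|\frac{p|J\cap L|}{\sqrt{m_Jm_L}}\le C|u|^2,\qquad \sum_{J\in\mathcal J}\frac{|u_J|}{\sqrt{m_J}}\le\frac{C|u|}{\sqrt y}.\tag{4.5}
$$

Apply Bernstein's inequality to $\sum u_J(a_J-m_J)/\sqrt{m_J}$, for $u$ in a $\frac12$-net of the unit sphere with at most $5^{\#\mathcal J}$ points. Except with probability $Ce^{-y}$,

$$
\sum_{\mathcal J}(a_J-m_J)^2/m_J\le C_2y,
$$

where $C_2$ does not depend on $C_1$. Take $C_1\ge16C_2$. Then $|a_J-m_J|\le m_J/4$ on $\mathcal J$, so (i) and (ii) apply to all our terms. Also, the coefficients of the variables $\zeta$ and $\Sigma_J/\sqrt{m_J}$ have sum of squares at most $Cy$.

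Condition on such an $A$. By (4.5),

$$
E\exp\Big(\sum u_J\Sigma_J/\sqrt{m_J}\Big)\le e^{C|u|^2}.
$$

So the sum of the $\Sigma_J$-terms obeys the bound in (4.4), as does the Gaussian sum of the $\zeta$-terms. Integrating the last display over a Gaussian vector $u$ gives

$$
E\exp\Big(t\sum_{\mathcal J}\Sigma_J^2/m_J\Big)\le e^{Cty},\qquad0\le t\le c.
$$

If $\xi^*$ is the sum of the $\xi$-terms, successive conditioning and (4.3) give

$$
E\exp\Big(2\theta\xi^*-C\theta^2\sum_{\mathcal J}(1+\Sigma_J^2/m_J)\Big)\le1.
$$

The Cauchy–Schwarz inequality yields $Ee^{\theta\xi^*}\le e^{C\theta^2y}$. Hölder's inequality completes the proof of (4.4).

*Step 2: all dyadic intervals.* Generate the binary digits of the $U_j$ level by level. For each dyadic $I$ apply Step 1 with $p=|I|$ and $A=\{j:U_j\in I\}$, conditionally independently within each level. A plus sign sends $U_j$ to the left half of $I$. The $U_j$ are independent and uniform. The walks $\Gamma_I$ are independent, since their conditional laws do not depend on earlier levels.

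Let $c_I$ be the tent function on $I$ of height $1/2$. By Lévy's construction,

$$
K^\circ(s,m)=\sum_Ic_I(s)|I|^{1/2}\Gamma_I((0,m])
$$

is a Kiefer sheet at integer times, and it can be extended to all times. For dyadic $s$,

$$
V_m(s)-K^\circ(s,m)=\sum_Ic_I(s)q_I((0,m]).
$$

We may assume $a=2^{-h}\ge1/n$. Choose $v$ with $n\le2^v<2n$, so that $0\le v-h\le Cy$. If $s\le a$ is a multiple of $2^{-v}$, the last sum has one term at each level $j<v$, with coefficient $c_j\le1\wedge2^{j-h}$. Apply (4.4) at successive levels with $y_j=y+(h-j)^+$. Since $\sum c_j^2y_j\le Cy^2$, the choice $\theta=\pm c/\sqrt y$ gives, for $m\le n$,

$$
P\{|V_m(s)-K^\circ(s,m)|>Cy^{3/2}\}\le Cye^{-y}.
$$

Use this with $4y$ in place of $y$ at the grid points with $m$ a multiple of $2^h$. There are at most $C(na)^2\le Ce^{2y}$ of them. Passing from any $(s,m)$ to the grid involves two oscillations of the kind in Lemma 1, each with $\mu\le1$. A union bound gives (3.2). □

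**A partition and a rearrangement.** For integers $h,i\ge0$ define the intervals, or *cells*,

$$
S_{h,i}=\{x:2^{-h-1}<\pi(x)\le2^{-h},\ 2^i\le1+d(x)<2^{i+1}\},
$$

and put $p_{h,i}=\tilde H(S_{h,i})$. A cell is empty unless $i\le h$. Since $d$ is continuous,

$$
\sum_h4^hp_{h,i}\le2^i.\tag{4.6}
$$

For each integer $l$ it follows that

$$
\sum_{i-h\le l}p_{h,i}\le\sum_i4^{l-i}2^i=2\cdot4^l.
$$

Lay out intervals $I_{h,i}$ of lengths $p_{h,i}$ in $[0,\tilde H(\infty)]$, in increasing order of $i-h$. Then

$$
I_{h,i}\subset[0,2\cdot4^{i-h}].\tag{4.7}
$$

Realize $(Z_j,\delta_j)$ as a function of $U_j$ as follows. On $I_{h,i}$, let $\delta_j=1$ and let $Z_j$ be the increasing quantile transform for $\tilde H$ restricted to $S_{h,i}$. On $(\tilde H(\infty),1)$, let $\delta_j=0$ and use the quantile transform of the censored observations.

Below, $r$ is determined by $2^{r-1}<n\le2^r$. Put

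$$
g_{r,h}=2^{r/2-h},\qquad\ell_{r,h}=\log(e+g_{r,h}),\qquad\mu_{r,h,i}=2^rp_{h,i}=g_{r,h}^24^hp_{h,i}.
$$

Call $(r,h,i)$ *admissible* if $g_{r,h}\ge1/2$. For $x\in S_{h,i}\cap T_n$ the triple is admissible, and $g_n(x)\le g_{r,h}\le3g_n(x)$.

PROOF OF PROPOSITION 2. We first show that, with probability at least $1-Cn^{-2}$,

$$
|\lambda_n-\lambda_n^*|\le C(1+d)\rho_1(g_n)\quad\text{on }T_n.\tag{4.8}
$$

We use the martingale Bernstein inequality [Shorack and Wellner (1986), page 899]. If a martingale starts at zero and has jumps bounded by $b$ and predictable variation at most $v$, then its absolute supremum exceeds $C(\sqrt{vy}+by)$ with probability at most $2e^{-y}$.

In $\sqrt n\int[R_n^{-1}-(n\pi)^{-1}]\,\mathrm dM_n$, insert the predictable indicator of $|R_n/(n\pi)-1|\le\varepsilon_n$. On the event (4.2) this changes nothing. Up to the end of $S_{h,i}\cap T_n$ we may take $b=C\varepsilon_n/g_n$ and $v=C\varepsilon_n^22^i$, evaluated at any point of that set. With $y=3\log n$, the resulting bound is

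$$
C\varepsilon_n\big(\sqrt{2^i\log n}+g_n^{-1}\log n\big)\le C2^i\rho_1(g_n),
$$

by (4.1). At most $C\log^2n$ cells meet $T_n$, so (4.8) follows.

Now write $l_j(x)+d(x)=f_x(U_j)$, where

$$
f_x=\delta I\{Z\le x\}/\pi(Z)+[d(x)-d(Z)]^+.
$$

For $x\in S_{h,i}$, this function vanishes outside the censored interval and the $I_{h',i'}$ with $h'\le h$ and $i'\le i$. On $I_{h',i'}$ its first term has supremum and variation at most $C2^{h'}$. On each of these intervals its second term is monotone, with values in $[0,d(x)]$.

We have $\int f_x\,\mathrm dV_n=\sqrt n\lambda_n^*(x)$. The centered Gaussian variables $\int f_x\,\mathrm dK^\circ(\cdot,n)$ have covariance $(n\wedge n')d(x\wedge x')$. By right continuity it suffices to consider rational $x$ and endpoints of cells. After enlarging the space, these countably many variables equal $W(d(x),n)$ for a Wiener sheet $W$. Then $K(s,n)=(1-s)W(s/(1-s),n)$ is a Kiefer sheet. The same procedure turns $B_n^\circ$ into a bridge $B_n$.

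Let $Q_n=V_n-K^\circ(\cdot,n)$. Integration by parts gives, for $x\in S_{h,i}$,

$$
|\lambda_n^*-(1+d)K_n(D)|(x)\le\frac C{\sqrt n}\Big[\sum_{h'\le h,\,i'\le i}2^{h'}\operatorname{osc}_{I_{h',i'}}Q_n+(h+1)^2d(x)\sup|Q_n|\Big].\tag{4.9}
$$

The same holds for $B_n$, with $Q_n=V_n-\sqrt nB_n^\circ$. Take $\kappa=3/2$ in the first case and $\kappa=1$ in the second.

By Proposition 1, $\sup|Q_n|\le C\log^\kappa n$ except with probability $Cn^{-2}$. Since $(h+1)^2\le C/\sqrt{\pi(x)}$, the last term of (4.9) contributes at most $Cd(x)\rho_\kappa(g_n(x))$, by (4.1).

For an admissible triple and $t\ge0$, put $y=4(\ell_{r,h}+i)+t$. Then

$$
P\{\operatorname{osc}_{I_{h,i}}Q_n>Cy^\kappa\}\le C\mu_{r,h,i}e^{-y},\tag{4.10}
$$

and in the Kiefer case the oscillation may be maximized over $n\le2^r$. For $\mu_{r,h,i}\le1$ this is Lemma 1. Otherwise it follows from Proposition 1 and (4.7), because $y\ge\log(e+2g_{r,h}^24^i)$.

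By (4.6), the sum of the right side of (4.10) over all admissible triples is at most

$$
Ce^{-t}\sum_{h,i}4^hp_{h,i}e^{-4i}\sum_r\frac{g_{r,h}^2}{(e+g_{r,h})^4}\le Ce^{-t}.
$$

Outside the events in (4.10), the sum in (4.9) contributes at most

$$
C(1+t)^\kappa(1+i)^{\kappa+1}\rho_\kappa(g_{r,h})\le C(1+t)^\kappa[1+d(x)]\rho_\kappa(g_n(x)).
$$

Together with (4.8), this proves the first assertion. For the second, take $t=0$ and apply the Borel–Cantelli lemma. □

PROOF OF PROPOSITION 3. Put

$$
\beta_r=2^{-r/2}\max_{m\le2^r}\sup_{T_{2^r}}\frac{|l_1+\dots+l_m|}{1+d},\qquad\omega_{r,h,i}=\max_{m\le2^r}\operatorname{osc}_{I_{h,i}}V_m.
$$

On $T_{2^r}$ we have $|l_j|\le2^{1+r/2}$. Hence changing one observation changes $\beta_r$ by at most $4$, and

$$
E\Big(\sum_{j\le2^r}l_j\Big)^4\le C4^r(1+d)^2.
$$

Apply Doob's inequality in $m$, and then in $x$ on each set $\{1+d<2^{i+1}\}$. This gives $E\beta_r^4\le C\sum_i4^i16^{-i}\le C$. We claim that

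$$
E(1+\beta_r)^2\omega_{r,h,i}^2\le C\mu_{r,h,i}.\tag{4.11}
$$

Write $\mu=\mu_{r,h,i}$. If $\mu\ge1$, Lemma 1 gives $E\omega_{r,h,i}^4\le C\mu^2$, and the Cauchy–Schwarz inequality applies. If $\mu<1$, use $\omega_{r,h,i}\le\nu+\mu$, where $\nu=\sum_{j\le2^r}I\{U_j\in I_{h,i}\}$. Replacing two observations by independent copies shows that the conditional mean of $(1+\beta_r)^2$, given those two, is at most $C$. Expanding $\nu^2$ therefore gives $E(1+\beta_r)^2\nu^2\le CE\nu^2\le C\mu$. This proves (4.11).

Summing over admissible triples, define

$$
\Xi_r^2=\sum_{h,i}\frac{(1+\beta_r)^2\omega_{r,h,i}^2}{g_{r,h}^2\,\ell_{r,h}^2\,2^{3i/2}}.
$$

For each $h$, the sum of $\ell_{r,h}^{-2}$ over admissible $r$ is at most $C$. So (4.6) and (4.11) give $\sum_rE\Xi_r^2\le C$.

Let $d_n^\circ=n^{-1}\int\pi^{-2}\,\mathrm dN_n$. For $x\in S_{h,i}\cap T_n$, integration by parts and (4.1) give

$$
(1+\beta_r)|d_n^\circ-d|\le C\sum_{h'\le h,\,i'\le i}\frac{(1+\beta_r)\omega_{r,h',i'}}{g_{r,h'}^2}\le C\Xi_r\rho_1(g_n)(1+d)^{3/4}.
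$$

Since $\rho_1(g_n)\le C$ on $T_n$, Young's inequality now yields

$$
1+d\le C(1+\Xi_r^4)(1+d_n^\circ),\qquad d_n^\circ\le C(1+\Xi_r)(1+d).
$$

On the events (4.2) and (4.8), for large $n$, we also have

$$
|d_n-d_n^\circ|\le C\varepsilon_nd_n^\circ\le d_n^\circ/2,\qquad|\lambda_n|\le C(1+\beta_r)(1+d).
$$

Moreover $\varepsilon_n\le Cr^{-1/2}\rho_1(g_n)$ by (4.1). Consequently, on $T_n$,

$$
\Big|\eta_n^0-\frac{\lambda_n}{1+d}\Big|=\frac{|\lambda_n|}{1+d}\,\frac{|d_n-d|}{1+d_n}\le C(1+\Xi_r)^5\Big(1+\frac{\beta_r}{\sqrt r}\Big)\rho_1(g_n).
$$

Both assertions follow, since $\sum_rE[\Xi_r^2+(\beta_r/\sqrt r)^4]\le C$. □

PROOF OF PROPOSITION 4. The local martingale $L=\sqrt n\int I\{R_n>k\}R_n^{-1}\,\mathrm dM_n$ has finite variation and jumps at most $\sqrt n/k$. Up to $Z_{n-k,n}$ it equals $\lambda_n$, and the sum of its squared jumps is $d_n$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the stochastic exponentials of $\pm\theta L$ dominate $\exp(\pm\theta\lambda_n-\theta^2d_n)$ there. They are nonnegative supermartingales starting at $1$, so the maximal inequality applies. □

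PROOF OF PROPOSITION 5. Let $x>x_n$ be in the stated range. By (4.2), almost surely for large $n$,

$$
\tfrac12\le R_n/(n\pi)\le2\ \text{ on }(-\infty,x],\qquad1/(2b_n)\le g_n\le2\ \text{ on }(x_n,x].
$$

Since $R_n\le2\sqrt n$ beyond $x_n$, we have $\sqrt n[\Lambda_n(x)-\Lambda_n(x_n)]\le2d_n(x)$. It remains to bound $\sqrt n[\Lambda(x)-\Lambda(x_n)]$.

Put $S_h=\bigcup_iS_{h,i}$ and $p_h=\tilde H(S_h)$. If $S_h$ meets $(x_n,x]$, then $g=\sqrt n2^{-h}$ lies in $[1/(2b_n),4]$. Define $j\ge0$ by $2^j\le2b_ng<2^{j+1}$. For fixed $n$, distinct $h$ give distinct $j$. Let $m=m(h,j)$ be the least integer $m\ge3$ with $2b_m\sqrt m\ge2^{h+j}$. Then $m\le n<4m$ and $m4^{-h}\le16$.

Set $S=S_h\cap(-\infty,x]$ and $u=m\tilde H(S)$. Then $\sqrt n\Lambda(S)\le16b_n2^{-j}u$. It therefore suffices to show that, for each $\epsilon>0$, eventually and for all these $x$ and $h$,

$$
u\le C\epsilon2^{j/2}[1+d_n(x)].\tag{4.12}
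$$

If $mp_h<2^{j/2}$, this holds because $d_n(x_n)\to\infty$ almost surely. For fixed $j$, list as $h_1<h_2<\cdots$ all $h$ with $m(h,j)p_h\ge2^{j/2}$ and $m(h,j)4^{-h}\le16$. Each satisfies $4^hp_h\ge1/16$.

Consider $h=h_i$ and $m=m(h_i,j)$. Since $m(h,j)$ is nondecreasing in $h$,

$$
\Sigma=\sum_{l<i}\frac{N_m(S_{h_l})}{mp_{h_l}}
$$

is a sum of $m$ independent variables in $[0,2^{-j/2}]$, and $E\Sigma=i-1$. For $i\ge2$, Chernoff's bound gives $\Sigma\ge(i-1)/2$ except with probability $\exp[-(i-1)2^{j/2}/8]$. For $i=1$ this inequality is trivial.

Next put $y=\epsilon i2^{j/2}$. If $y\ge1$, apply Lemma 1 on the dyadic ranges of $u\ge2y$. It shows that $N_m(S)\ge u/2-y$ for all $x$, except with probability $Ce^{-cy}$.

These probabilities are summable over $(i,j)$, and each pair concerns only finitely many $n$. So both inequalities eventually hold. A failure in $S_{h'}\cap(-\infty,x]$ adds at least $4^{h'}/(4n)$ to $d_n(x)$. Hence $d_n(x)\ge c\Sigma$ and $N_m(S)\le4g^2d_n(x)$. It follows that $i\le C[1+d_n(x)]$ and

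$$
u\le2\epsilon i2^{j/2}+8g^2d_n(x).
$$

Since $g^2\le8\sqrt g\le8\cdot2^{j/2}/\sqrt{b_n}$ and $b_n\to\infty$, we obtain (4.12). □

PROOF OF THEOREM 1. Put $g=k/\sqrt n$. Suppose $g\ge1$, $n$ is large and (4.2) holds. Then $R_n(x)>k$ implies $g_n(x)\ge g/2$. So Propositions 2 and 3 give both assertions for $\eta_n^0$ in this range.

Proposition 4 with $\theta=(1\wedge g)/2$ gives $\|\eta_n^0\|_{n,k}=\mathcal O_P(1+1/g)$, uniformly. This proves (1.3) for $\eta_n^0$ when $g<1$.

For the other processes, note that $d_n\le n/k$ up to $Z_{n-k,n}$. Use Proposition 4 first with $\theta=\frac12\sqrt{k/n}$, and then with $\theta=\frac12\sqrt{k(\log n)/n}$ and $t=3\log n$. It gives

$$
\|\Lambda_n-\Lambda\|_{n,k}=\mathcal O_P(k^{-1/2}),\qquad\max_{\log n\le k<n}\sqrt{k/\log n}\,\|\Lambda_n-\Lambda\|_{n,k}=\mathcal O(1).\tag{4.13}
$$

Since $k^{-1/2}\le1\wedge g^{-1}$, Lemma 2 yields $\|\eta_n-\eta_n^0\|_{n,k}=\mathcal O_P(1/g)$, uniformly. For $g\ge1$, (1.4) for $\eta_n^0$ implies $\|\eta_n^0\|_{n,k}=\mathcal O(\sqrt{\log n})$. Lemma 2 then bounds the difference almost surely by $C(\log n)/\sqrt k$ for large $n$. By (4.1) this is at most $C\rho_1(g)$. □

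The lower bounds use two known obstructions. One is an interval without failures, as in Chen and Ying (1996). The other is that a centered monotone function cannot fall as fast as a Brownian path. For uncensored data this is studied in *The positivity barrier* (2026).

**LEMMA 3.** *Let $F$ be standard exponential. Fix $s_0\in[0,1/4]$, $0<a\le1/8$ and the restriction of $G$ to $(-\infty,s_0)$, with $G(s_0-)<1$. There are $c_*>0$ and $n_*$, depending only on these, with the following property. Suppose $n\ge n_*$, $1\le k\le n\gamma/4$, and $1-G=\gamma$ on $[s_0,s_1)$, where $s_1=s_0+a[\gamma+1/(n\gamma)]$. Then every Brownian bridge $B$ satisfies*

$$
P\{\|\eta_n-B(D)\|_{n,k}\ge c_*\rho_1(\gamma\sqrt n)\}\ge1/10.
$$

PROOF. Constants may now depend on the fixed objects. Put $g=\gamma\sqrt n$. On $(s_0,s_1]$ we have $\gamma/2\le\pi\le\gamma$.

*Large $g$.* The following estimates are uniform as $g\to\infty$. Since $n\gamma\ge g^2$, we have $P\{R_n(s_1)>k\}\to1$. Also $a\le d(s_1)-d(s_0)\le1$.

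On $(-\infty,s_1]$, Doob's inequality for the martingale $R_n/(n\pi)$ gives $R_n/(n\pi)=1+\mathcal O_P(1/g)$. The martingales $\lambda_n$ and $d_n-n\int R_n^{-1}\,\mathrm d\Lambda$ then have predictable variations $\mathcal O_P(1)$ and $\mathcal O_P(g^{-2})$. Hence $\lambda_n=\mathcal O_P(1)$ and $d_n-d=\mathcal O_P(1/g)$ uniformly there. By Lemma 2,

$$
(1+d)\eta_n=\lambda_n+\mathcal O_P(1/g).
$$

Let $W(t)=(1+t)B(t/(1+t))$, a Wiener process. Choose $\lceil g\rceil$ disjoint subintervals of $(s_0,s_1]$, over each of which $d$ increases by $\tau=(\log g)/(4g^2)$. Since $\Lambda_n$ is nondecreasing, $\lambda_n$ falls by at most $g\tau=(\log g)/(4g)$ over each. With probability tending to one, $W(d)$ falls by at least $\sqrt{\tau\log g}=(\log g)/(2g)$ over one of them. Then $\sup_{x\le s_1}|\lambda_n-W(d)|\ge(\log g)/(8g)$. This proves the lemma for $g\ge g_0$, say.

*The case $g\le g_0$.* Let $s_2=s_0+a/(n\gamma)$. With probability at least $1-a$ there is no failure in $(s_0,s_2]$. Given this, $R_n(s_2)$ is binomial with mean at least $2k$. By the Paley–Zygmund inequality it exceeds $k$ with probability at least $1/6$. So both events occur with probability greater than $1/7$.

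On their intersection $\eta_n$ is nonincreasing on $[s_0,s_2]$. The estimators at $s_0$ are consistent, and their laws depend only on the fixed objects. Hence $\eta_n$ falls by at least $c/g$ on $[s_0,s_2]$, except on an event whose probability tends to zero with $n$.

Also $d(s_2)-d(s_0)\ge a/g_0^2$. Thus, with probability at least $0.99$, we have $\sup|B|\le C$ and $B(D)$ rises by at least $c$ between two points of $[s_0,s_2]$. When all this happens, the error is at least $\frac12\max(c,c/g-2C)\ge c'/g$, which suffices since $g\le g_0$. □

PROOF OF THEOREM 2. For (a), use Lemma 3 with $s_0=0$, $G(0-)=0$, $a=1/8$ and $\gamma=4k/n$.

For (b), if $\limsup k_n/n>0$, use the uncensored model and $\gamma=1$. Otherwise construct $G$ on consecutive intervals, starting at $0$ with $\gamma_0=1$. At stage $j\ge1$, apply Lemma 3 with $a=2^{-j-3}$ and with $s_0$ the endpoint reached so far. Choose $n=n_j>n_{j-1}$ so large that $n\ge n_*$, $j\epsilon_n\le c_*$ and $\gamma_j=4k_n/n\le\gamma_{j-1}/2$. The total length is less than $1/4$. In the resulting model, the error at $n=n_j$ is at least $j\epsilon_n\rho_1(k_n/\sqrt n)/4$ with probability at least $1/10$. □

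PROOF OF THEOREM 3. By Lemma 2 and (4.13), sufficiency need only be proved for $\eta_n^0$.

*Sufficiency in (a).* Fix $T<\tau_H$. On $(-\infty,T]$ the error tends to zero in probability by Propositions 2 and 3. Also $d_n(T)\to d(T)$.

Suppose $d(\tau_H)=\infty$. Proposition 4 applies with any small fixed $\theta$. With probability at least $1-2e^{-t}$ it gives

$$
|\eta_n^0(x)|\le\theta+\frac t{\theta[1+d_n(T)]},\qquad T\le x\le Z_{n-k_n,n}.
$$

Choose $\theta$ small, $t$ large, and then $T$ near $\tau_H$. Since $D(T)\to1$, both $\eta_n^0$ and $B_n(D)$ are uniformly small in probability on this range.

Suppose $d(\tau_H)<\infty$. The binomial bound $E[R_n^{-1};R_n>0]\le2/(n\pi)$ and Doob's inequality give

$$
E\sup_{T\le x\le Z_{n,n}}|\lambda_n(x)-\lambda_n(T)|^2\le4E[d_n(\infty)-d_n(T)]\le8[d(\tau_H)-d(T)].
$$

So for $T$ near $\tau_H$, both processes stay close in probability to their values at $T$.

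*Sufficiency in (b).* Choose $A$ so that $k_n\ge\sqrt n/b_n$ eventually, where $b_n=A\sqrt{\log\log n}$. Up to $x_n$ the error is $\mathcal O(1)$, by (1.4). The sequence $K_n/b_n$ is almost surely relatively compact in $C[0,1]$ [Csörgő and Révész (1981)], and $D(x_n)\to D(\tau_H-)$. So $K_n(D)$ varies by $o(b_n)$ beyond $x_n$.

If $d(\tau_H)=\infty$, then $K_n(D(x_n))=o(b_n)$, and hence $\eta_n^0(x_n)=o(b_n)$. Since $d_n$ is nondecreasing, Proposition 5 shows that $\eta_n^0=o(b_n)$ on the remaining range.

If $d(\tau_H)=E[\delta_1/\pi^2(Z_1)]$ is finite, then $\max_{j\le n}\delta_j/\pi^2(Z_j)=o(n)$ almost surely. By (4.2), eventually $\pi\le2/\sqrt n$ beyond $x_n$, so there is no failure there. Thus $d_n$ is constant there, and $\lambda_n$ varies by at most $2d(\tau_H)$. This proves sufficiency.

*Part (c), which implies necessity.* Take $F$ standard exponential and again construct $G$ on consecutive intervals, with $\gamma_0=1$. At stage $j$, let $s_0$ be the current endpoint and $A_j=1+d(s_0)$. For $n=n_j$ put

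$$
\gamma_j=\frac1{j^2A_jb_n\sqrt n},\qquad L_j=\frac1{jn\gamma_j},
$$

and let $1-G=\gamma_j$ on $[s_0,s_0+L_j)$. By hypothesis, $n_j$ can be chosen arbitrarily large with $k_n\le n\gamma_j/4$. Take it so large that also $\gamma_j\le\gamma_{j-1}/2$ and $L_j\gamma_j^{-1+1/j}\le2^{-j-3}$. Then $\sum L_j<1/4$, and $\sum L_j\gamma_j^{-\alpha}<\infty$ for all $\alpha<1$. This gives (1.5).

The $j$th interval contains a failure with probability at most $1/j$. If $n_j$ is large enough, then outside a further event of probability $1/j$ we have $R_n(s_0+L_j)>k_n$, and the estimators at $s_0$ are as close to their limits as we wish. In that case $\eta_n$ falls over the interval by at least

$$
\frac{\sqrt nL_j}{2A_j}=\frac{jb_n}2.
$$

Hence $P\{\|\eta_n\|_{n,k_n}\ge jb_n/4\}\ge1-2/j$ at $n=n_j$. □

## 5. Supplementary remarks

REMARK 1. Statement (1.4) is restricted to $k\ge\sqrt n$. For $\log n\le k<\sqrt n$, apply Proposition 4 with $\theta=k/(2\sqrt n)$ and $t=3\log n$, together with Lemma 2 and (4.13). This gives

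$$
\|\eta_n-K_n(D)\|_{n,k}=\mathcal O(\sqrt n(\log n)/k)
$$

almost surely, uniformly in these $k$. So (1.2) is improved throughout its range. Theorem 2 matches (1.4) only up to a factor $\log^{1/2}(e+k/\sqrt n)$, and we make no claim about the necessity of that factor.

REMARK 2. For the two product-limit processes with $\hat d_n$, continuity of $F$ can be dropped by the standard device of spreading out atoms. Write $X_j=F^{-1}(X_j')$ with $X_j'$ uniform, and put $Y_j'=F(Y_j)$. This leaves $\delta_j$ unchanged. Tied failures become distinct ones, with risk sets of sizes $R_n,R_n-1,\dots,R_n-\Delta N_n+1$.

The product and the sum telescope, so the new $\hat F_n$ and $\hat d_n$ at $F(x)$ equal the old ones at $x$. The new $d$ at $F(x)$ is

$$
\int_{(-\infty,x]}\frac{\mathrm dF}{(1-F)\pi}.
$$

If $x<Z_{n-k,n}$, more than $k$ of the new observations are at risk at $F(x)$. With this definition of $d$, and suprema over $x<Z_{n-k,n}$, Theorem 1 and the sufficiency statements of Theorem 3 therefore hold for these two processes and arbitrary $F$ and $G$.
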